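\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\xb}{\bar{\bm x}}

\begin{document}

\title{A Short Convergence Proof for Clipped Gradient Tracking over Directed Graphs under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipped gradient tracking is a decentralized method for objectives whose curvature can grow with the gradient. The main theorem of Bo and Wang states that, over directed graphs and under $(L_0,L_1)$-smoothness, it finds an $\epsilon$-stationary point in $\mathcal O(\alpha^{-2}\epsilon^{-2})$ iterations if the stepsize $\alpha$ lies below five thresholds. We give a short, self-contained proof. The tracking variable is a combination of past local gradients with geometrically decaying weights, and clipping keeps each past iterate within a distance of the current average that is linear in its age. Comparing every past gradient with the gradient at the current average therefore bounds the tracking error in one step, and the objective values telescope. No Lyapunov function, coupled error recursion or a priori gradient bound is needed. The proof covers every positive stepsize and every initialization. One further paragraph removes the gradient dissimilarity assumption.
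\end{abstract}

\section{Introduction}

In decentralized optimization, $N$ agents exchange messages with their neighbors in order to solve
\begin{equation}\label{eq:problem}
\min_{\bm\theta\in\mathbb R^d}\;F(\bm\theta)=\frac1N\sum_{i=1}^N f_i(\bm\theta),
\end{equation}
where only agent $i$ can evaluate $f_i$. The standard theory, including that of the Push--Pull/AB method for directed graphs~\cite{pu,xin}, asks for Lipschitz gradients. This excludes even a quartic polynomial. Zhang et al.~\cite{zhang19} proposed the weaker condition $\|\nabla^2f_i\|\leqslant L_0+L_1\|\nabla f_i\|$, called $(L_0,L_1)$-smoothness.

For a single machine, clipped, normalized and plain gradient methods have been analyzed under this condition in~\cite{zhang19,zhang20,li23}. Khirirat et al.~\cite{khirirat} treated normalized error feedback with a central server. They allow any constant in the stepsize, and they use lower bounds on the local objectives in place of a dissimilarity assumption.

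For networks without a server, Li et al.~\cite{li24} showed that normalized tracking needs no problem-dependent stepsize when gradients are Lipschitz. Luo et al.~\cite{luo} analyzed normalized tracking under $(L_0,L_1)$-smoothness and bounded dissimilarity, on undirected graphs with several gossip rounds per step. Their Lyapunov function contains the product of the gradient norm and the consensus error. Mei and Zhang~\cite{mei} studied a variance-reduced clipped tracking method on undirected graphs, with stepsizes computed from local smoothness constants.

Our subject is the theorem of Bo and Wang~\cite[Theorem~1]{bo}, which allows directed graphs and unbounded dissimilarity. The only earlier proof we know of is theirs. It compares the agents' clipped stepsizes in four cases, bounds the consensus and tracking errors uniformly, and bounds the gradients along the trajectory by induction. It then estimates both errors a second time through a coupled $2\times2$ recursion, whose solution is inserted into a descent inequality. These steps produce five restrictions on the stepsize.

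The contributions of this paper are as follows.
\begin{itemize}
\item We replace that chain of estimates by one observation (Lemma~\ref{lem:track}). After a burn-in, the tracking error is at most a constant times the step length times one plus the size of the \emph{current} local gradients. This holds however large the gradients are, so the proof never has to bound them.
\item We obtain the theorem for every stepsize $\alpha>0$ and arbitrary initial points (Theorem~\ref{thm:main}). The statement of~\cite{bo} is recovered in Corollary~\ref{cor:bw}.
\item As a supplement, we show that the dissimilarity assumption of~\cite{bo} can be omitted (Theorem~\ref{thm:free}).
\end{itemize}

The individual tools are known. Lemma~\ref{lem:smooth} is the usual Gr\"onwall estimate~\cite{zhang19,zhang20}, and Lemma~\ref{lem:mix} is classical. That bounded steps give approximate consensus goes back at least to~\cite{nedic} and is used in~\cite{luo,bo}. A drift bound linear in the time lag appears in~\cite{mei}, and both~\cite{luo} and~\cite{mei} balance the variation of local smoothness against the mixing rate. Expansions in powers of the mixing matrices are used for Push--Pull in~\cite{liang,you}. Inequality~\eqref{eq:align} is a clipped form of an inequality of Cutkosky and Mehta~\cite{cutkosky}; see also~\cite{zhang20}. The simplification comes from centering the whole expansion of the tracker at the current average.

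Section~\ref{sec:pre} lists the assumptions and two standard lemmas, which are proved in the Appendices. Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} gives the convergence proof, and Section~\ref{sec:end} concludes.

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm of a Hessian. Local vectors $\bm z_1,\dots,\bm z_N\in\mathbb R^d$ form the rows of $\bm z\in\mathbb R^{N\times d}$, and $|\bm z|=\max_i\|\bm z_i\|$. For $\bm W\in\mathbb R^{N\times N}$, $\|\bm W\|_\infty$ is the largest absolute row sum, so $|\bm W\bm z|\leqslant\|\bm W\|_\infty|\bm z|$. The matrix $\nabla f(\bm z)$ has rows $\nabla f_i(\bm z_i)$.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

We study problem~\eqref{eq:problem} under the four assumptions of~\cite{bo}. The first two concern the individual objectives, which need not be convex.

\begin{assumption}[Lower bound]\label{as:low}
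$\underline f:=\inf_{\bm x\in\mathbb R^{N\times d}}\frac1N\sum_i f_i(\bm x_i)>-\infty$. In particular, $F\geqslant\underline f$.
\end{assumption}

\begin{assumption}[Generalized smoothness]\label{as:smooth}
Each $f_i$ is of class $C^2$ and satisfies $\|\nabla^2f_i\|\leqslant L_0^i+L_1^i\|\nabla f_i\|$ on $\mathbb R^d$, where $L_0^i,L_1^i>0$.
\end{assumption}

Put
\[
L=\max_i\max\{L_0^i,L_1^i\},\qquad H(\bm\theta)=1+\max_i\|\nabla f_i(\bm\theta)\|.
\]

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:smooth}, for all $i$ and all $\bm\theta,\bm w\in\mathbb R^d$ with $\|\bm w\|\leqslant r$,
\begin{align}
\|\nabla f_i(\bm\theta+\bm w)-\nabla f_i(\bm\theta)\|&\leqslant Lr\,e^{Lr}H(\bm\theta),\label{eq:lip}\\
f_i(\bm\theta+\bm w)-f_i(\bm\theta)-\langle\nabla f_i(\bm\theta),\bm w\rangle&\leqslant\tfrac12Lr^2e^{Lr}H(\bm\theta).\label{eq:taylor}
\end{align}
By averaging, both inequalities also hold for $F$.
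\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The other two assumptions describe the heterogeneity of the agents and the network.

\begin{assumption}[Dissimilarity]\label{as:dis}
For some $\ell\geqslant1$ and $b>0$, every $i$ satisfies $\|\nabla f_i-\nabla F\|\leqslant(\ell-1)\|\nabla F\|+b$ on $\mathbb R^d$.
\end{assumption}

\begin{assumption}[Mixing matrices]\label{as:mix}
The matrices $\bm R,\bm C\in\mathbb R^{N\times N}$ are nonnegative with positive diagonals, $\bm R\bm1=\bm1$ and $\bm C^\top\bm1=\bm1$. The graph of $\bm R$ has a spanning tree, and that of $\bm C^\top$ is strongly connected. Here the graph of $\bm W$ has an edge $j\to i$ when $W_{ij}>0$.
\end{assumption}

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:mix}, there are a nonnegative vector $\bm u$ and a strictly positive vector $\bm v$, each with entries summing to $N$, such that $\bm u^\top\bm R=\bm u^\top$ and $\bm C\bm v=\bm v$. Moreover,
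\[
\bm R^j\to\bm P:=\tfrac1N\bm1\bm u^\top,\qquad \bm C^j\to\bm Q:=\tfrac1N\bm v\bm1^\top
\]
at a geometric rate as $j\to\infty$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Let $\bm A_0=\bm I$ and $\bm A_j=\bm C^j-\bm C^{j-1}$ for $j\geqslant1$. By Lemma~\ref{lem:mix}, the numbers
\[
\mu_j=\max\bigl\{\|\bm R^j-\bm P\|_\infty,\ \|\bm C^j-\bm Q\|_\infty,\ \|\bm A_j\|_\infty\bigr\}
\]
decay geometrically. We may therefore fix $\gamma>0$, depending only on the network, such that
\begin{equation}\label{eq:S}
S:=\sum_{j=0}^\infty(j+1)\,e^{\gamma(j+1)}\mu_j<\infty .
\end{equation}
Clearly $\sum_j\mu_j\leqslant S$ and $\mu_j\leqslant S/(j+1)$. Since $\mu_0\geqslant1$, we also have $S\geqslant e^\gamma\geqslant1$.

\section{The Algorithm}\label{sec:alg}

The method is Push--Pull with the tracking variable clipped in the update of the decision variable. We analyze it without modification.

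\begin{algorithm}[H]
\caption{Clipped gradient tracking (Bo and Wang~\cite{bo})}\label{alg}
Given $\alpha,c_0>0$ and arbitrary $\bm x_i^0\in\mathbb R^d$, set $\bm y_i^0=\nabla f_i(\bm x_i^0)$. For $k=0,1,\dots$, every agent $i$ computes
\begin{align*}
\bm x_i^{k+1}&=\sum_jR_{ij}\bm x_j^k-\alpha\min\Bigl\{1,\frac{c_0}{\|\bm y_i^k\|}\Bigr\}\bm y_i^k,\\
\bm y_i^{k+1}&=\sum_jC_{ij}\bm y_j^k+\nabla f_i(\bm x_i^{k+1})-\nabla f_i(\bm x_i^k).
\end{align*}
The clipped term is zero when $\bm y_i^k=\bm0$.
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We first locate the past iterates, then bound the tracking error, and then derive a descent inequality. Summing that inequality proves the theorem.

\subsection{Matrix Formulation and Error Definitions}

Let $\eta=\alpha c_0$ and $\bm p_i^k=\bm y_i^k/\max\{c_0,\|\bm y_i^k\|\}$, so that $|\bm p^k|\leqslant1$. Algorithm~\ref{alg} becomes
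\begin{equation}\label{eq:update}
\bm x^{k+1}=\bm R\bm x^k-\eta\bm p^k,\qquad
\bm y^{k+1}=\bm C\bm y^k+\nabla f(\bm x^{k+1})-\nabla f(\bm x^k).
\end{equation}
As in~\cite[Section~IV]{bo}, the average iterate is $\xb^k=\frac1N\sum_iu_i\bm x_i^k$, which is the common row of $\bm P\bm x^k$. It satisfies
\begin{equation}\label{eq:avg}
\xb^{k+1}-\xb^k=-\eta\sum_i\frac{u_i}N\,\bm p_i^k,\qquad\text{so}\qquad\|\xb^{k+1}-\xb^k\|\leqslant\eta .
\end{equation}
The consensus error is $\bm e_k=\bm x^k-\bm P\bm x^k$. We abbreviate $\bm g_k=\nabla F(\xb^k)$, $H_k=H(\xb^k)$ and $\underline v=\min_iv_i\in(0,1]$. The following constants do not depend on $\alpha$ or $c_0$:
\[
D=S(1+L|\bm e_0|)\geqslant1,\qquad B=\frac{5SDL}{\underline v},\qquad\Delta=F(\xb^0)-\underline f+\frac{3H_0}L .
\]

We treat the first $m=\lfloor1/(L\eta)\rfloor$ iterations as a burn-in. By~\eqref{eq:avg}, $\|\xb^m-\xb^0\|\leqslant1/L$. Hence~\eqref{eq:taylor} with $r=1/L$, together with $\|\bm g_0\|\leqslant H_0$ and $1+e/2\leqslant3$, gives
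\begin{equation}\label{eq:burn}
F(\xb^m)-\underline f\leqslant\Delta .
\end{equation}
For $k\geqslant m$ we have $1/(k+1)\leqslant L\eta$.

\subsection{Auxiliary Results}

The three lemmas of this subsection require only Assumptions~\ref{as:smooth} and~\ref{as:mix}.

\begin{lemma}[Past iterates]\label{lem:past}
If $k\geqslant m$ and $0\leqslant j\leqslant k$, then $\max_i\|\bm x_i^{k-j}-\xb^k\|\leqslant D(j+1)\eta$.
\end{lemma}
\begin{proof}
Let $s=k-j$. Unroll the first recursion in~\eqref{eq:update} and multiply by $\bm I-\bm P$. Since $\bm P\bm R=\bm R\bm P=\bm P^2=\bm P$,
\[
\bm e_s=(\bm R^s-\bm P)\bm e_0-\eta\sum_{t=0}^{s-1}(\bm R^t-\bm P)\bm p^{s-1-t},
\qquad\text{so}\qquad
|\bm e_s|\leqslant\frac{S|\bm e_0|}{s+1}+S\eta .
\]
From $(s+1)(j+1)\geqslant k+1$ we get $1/(s+1)\leqslant(j+1)L\eta$. Adding $\|\xb^s-\xb^k\|\leqslant j\eta\leqslant Sj\eta$ proves the claim.
\end{proof}

The next lemma is the main step. A gradient that is $j$ iterations old may differ from the current one by an amount exponential in $j\eta$. For small $\eta$, its weight in the tracker decays faster than that.

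\begin{lemma}[Tracking error]\label{lem:track}
If $LD\eta\leqslant\gamma$ and $k\geqslant m$, then $\max_i\|\bm y_i^k-v_i\bm g_k\|\leqslant2SDL\,\eta H_k$.
\end{lemma}
\begin{proof}
The second recursion in~\eqref{eq:update} is solved by
\[
\bm y^k=\sum_{j=0}^k\bm A_j\nabla f(\bm x^{k-j}),
\]
because $\bm y^0=\nabla f(\bm x^0)$, $\bm C\bm A_0-\bm I=\bm A_1$, and $\bm C\bm A_j=\bm A_{j+1}$ for $j\geqslant1$. Let $\bm G$ be the matrix with rows $\nabla f_i(\xb^k)$. Since $\sum_{j=0}^k\bm A_j=\bm C^k$ and $\bm Q\bm G=\bm v\bm g_k^\top$,
\begin{equation}\label{eq:key}
\bm y^k-\bm v\bm g_k^\top=\sum_{j=0}^k\bm A_j\bigl(\nabla f(\bm x^{k-j})-\bm G\bigr)+(\bm C^k-\bm Q)\bm G .
\end{equation}
By Lemma~\ref{lem:past}, we may apply~\eqref{eq:lip} at $\bm\theta=\xb^k$ with $r=D(j+1)\eta$. As $Lr\leqslant\gamma(j+1)$, this yields
\[
|\nabla f(\bm x^{k-j})-\bm G|\leqslant DL\,\eta H_k\,(j+1)e^{\gamma(j+1)} .
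\]
By~\eqref{eq:S}, the sum in~\eqref{eq:key} thus contributes at most $SDL\,\eta H_k$. The last term contributes at most $\mu_kH_k\leqslant SH_k/(k+1)\leqslant SL\,\eta H_k$, and $D\geqslant1$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
If $LD\eta\leqslant\gamma$ and $k\geqslant m$, then
\begin{equation}\label{eq:descent}
F(\xb^{k+1})\leqslant F(\xb^k)-\eta\Bigl(\|\bm g_k\|-\frac{c_0}{\underline v}-B\eta H_k\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The number $\langle\bm y_i^k,\bm p_i^k\rangle$ is nonnegative, and it equals $\|\bm y_i^k\|$ when $\|\bm y_i^k\|\geqslant c_0$. So it is always at least $\|\bm y_i^k\|-c_0$. Since $\|\bm p_i^k\|\leqslant1$,
\begin{equation}\label{eq:align}
\langle v_i\bm g_k,\bm p_i^k\rangle
\geqslant\|\bm y_i^k\|-c_0-\|\bm y_i^k-v_i\bm g_k\|
\geqslant v_i\|\bm g_k\|-c_0-2\|\bm y_i^k-v_i\bm g_k\| .
\end{equation}
Divide by $v_i$, apply Lemma~\ref{lem:track}, and average with the weights $u_i/N$. By~\eqref{eq:avg},
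\[
\langle\bm g_k,\xb^{k+1}-\xb^k\rangle\leqslant-\eta\Bigl(\|\bm g_k\|-\frac{c_0+4SDL\,\eta H_k}{\underline v}\Bigr).
\]
Now use~\eqref{eq:taylor} for $F$ with $r=\eta$. Because $e^{L\eta}\leqslant e^\gamma\leqslant S$, the remainder is at most $SL\eta^2H_k\leqslant SDL\eta^2H_k/\underline v$.
\end{proof}

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:low}--\ref{as:mix}, there is a constant $\Gamma$, depending only on the objectives, the mixing matrices and $\bm x^0$, with the following property. For every $\alpha>0$ and every integer $K\geqslant1$, Algorithm~\ref{alg} with $c_0=1/\sqrt K$ has an index $k^\star\in\{0,\dots,K-1\}$ such that
\[
\max\Bigl\{\|\nabla F(\xb^{k^\star})\|,\ \max_i\|\bm x_i^{k^\star}-\xb^{k^\star}\|\Bigr\}\leqslant\Gamma\,\frac{\alpha+\alpha^{-1}}{\sqrt K}.
\]
\end{theorem}
\begin{proof}
Let $\tau=(\alpha+\alpha^{-1})/\sqrt K$. Each of $\eta$, $c_0$ and $1/(\eta K)$ is at most $\tau$. Put
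\[
\tau_0=\min\Bigl\{\frac\gamma{LD},\ \frac L2,\ \frac1{2B\ell}\Bigr\},\qquad
\Gamma=\max\Bigl\{\frac{\|\bm g_0\|+|\bm e_0|}{\tau_0},\ D,\ 4\Delta+\frac2{\underline v}+2B(1+b)\Bigr\}.
\]
If $\tau>\tau_0$, then $k^\star=0$ works.

Suppose $\tau\leqslant\tau_0$. Then $LD\eta\leqslant\gamma$, $m\leqslant K\tau/L\leqslant K/2$, and $B\ell\eta\leqslant\frac12$. Assumption~\ref{as:dis} gives $H_k\leqslant1+b+\ell\|\bm g_k\|$, so for $k\geqslant m$ inequality~\eqref{eq:descent} implies
\[
\frac12\|\bm g_k\|\leqslant\frac{F(\xb^k)-F(\xb^{k+1})}\eta+\frac{c_0}{\underline v}+B(1+b)\eta .
\]
Average over $m\leqslant k<K$, using~\eqref{eq:burn}, $F\geqslant\underline f$ and $K-m\geqslant K/2$:
\[
\frac1{K-m}\sum_{k=m}^{K-1}\|\bm g_k\|\leqslant\frac{4\Delta}{\eta K}+\frac{2c_0}{\underline v}+2B(1+b)\eta\leqslant\Gamma\tau .
\]
Some $k^\star$ in this range therefore has $\|\bm g_{k^\star}\|\leqslant\Gamma\tau$. Lemma~\ref{lem:past} with $j=0$ gives $|\bm e_{k^\star}|\leqslant D\eta\leqslant\Gamma\tau$.
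\end{proof}

We now put this in the form stated by Bo and Wang.

\begin{corollary}\label{cor:bw}
Let Assumptions~\ref{as:low}--\ref{as:mix} hold. Fix any $\bar\alpha>0$ and any norm $\|\cdot\|_R$ on $\mathbb R^d$. There is a constant $\Gamma'$ such that, for all $\alpha\in(0,\bar\alpha]$, all $\epsilon>0$ and all integers $K\geqslant\Gamma'/(\alpha^2\epsilon^2)$, Algorithm~\ref{alg} with $c_0=1/\sqrt K$ has an index $k^\star\in\{0,\dots,K-1\}$ with
\[
\|\nabla F(\xb^{k^\star})\|\leqslant\epsilon\qquad\text{and}\qquad\max_i\|\bm x_i^{k^\star}-\xb^{k^\star}\|_R^2\leqslant\epsilon .
\]
\end{corollary}
\begin{proof}
Choose $\delta\geqslant1$ with $\|\cdot\|_R\leqslant\delta\|\cdot\|$. Let $\epsilon_0=\max\{1,\|\bm g_0\|,\delta^2|\bm e_0|^2\}$ and $\Gamma'=\epsilon_0\delta^2\Gamma^2(1+\bar\alpha^2)^2$. If $\epsilon\geqslant\epsilon_0$, take $k^\star=0$. Otherwise, the bound in Theorem~\ref{thm:main} is at most $\epsilon/(\delta\sqrt{\epsilon_0})\leqslant\epsilon$, and the squared $R$-norms are at most $\epsilon^2/\epsilon_0\leqslant\epsilon$.
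\end{proof}

\begin{remark}
Corollary~\ref{cor:bw} contains~\cite[Theorem~1]{bo}. One of the five conditions imposed there is $\alpha\leqslant C_4=\bm u^\top\bm v/(9\hat LN\|\bm v\|^2)$, where $\hat L$, called $L$ in~\cite{bo}, is at least $\min_iL_0^i$. Since $\max_iv_i\geqslant1$, we have $\bm u^\top\bm v\leqslant N\max_iv_i\leqslant N\|\bm v\|^2$. Thus $\bar\alpha=1/(9\min_iL_0^i)$ covers every stepsize admitted there.

Lemmas~9 and~10 of~\cite{bo} bound the consensus and tracking errors by multiples of $\alpha c_0$ from $k=0$ onward, which presupposes small initial errors. The burn-in above handles arbitrary ones. We have not optimized the dependence of $\Gamma$ on the network and claim no improvement in that respect.
\end{remark}

\begin{remark}
The choice of average is immaterial. Let $\tau\leqslant\tau_0$ and $k\geqslant m$, and let $\bm\theta$ be a convex combination of $\bm x_1^k,\dots,\bm x_N^k$. Lemma~\ref{lem:past} gives $\|\bm\theta-\xb^k\|\leqslant D\eta$ and $\|\bm x_i^k-\bm\theta\|\leqslant2D\eta$. By~\eqref{eq:lip},
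\[
\|\nabla F(\bm\theta)\|\leqslant\|\bm g_k\|+B\eta H_k\leqslant2\|\bm g_k\|+B(1+b)\eta .
\]
The case $\tau>\tau_0$ involves only the initial points. So, with larger constants, both results hold for the unweighted mean and for each agent's own iterate.
\end{remark}

So far, Assumption~\ref{as:low} has been used only through $F\geqslant\underline f$. As formulated in~\cite{bo}, it also bounds each $f_i$ from below. Following~\cite{khirirat}, we can use this in place of Assumption~\ref{as:dis}, together with a sublevel-set induction as in~\cite{li23}.

\begin{theorem}\label{thm:free}
Theorem~\ref{thm:main} and Corollary~\ref{cor:bw} remain true, with different constants, without Assumption~\ref{as:dis}.
\end{theorem}
\begin{proof}
Since $\underline f=\frac1N\sum_i\inf f_i$, we have $f_i-\inf f_i\leqslant N(F-\underline f)$. Given $\bm\theta$, choose $i$ with $\|\nabla f_i(\bm\theta)\|=H(\bm\theta)-1$. Apply~\eqref{eq:taylor} to a step of length $r=1/(2L)$ against this gradient, in any direction if the gradient vanishes. As $Lre^{Lr}\leqslant1$, we get $\inf f_i\leqslant f_i(\bm\theta)-r(H(\bm\theta)-1)+\frac r2H(\bm\theta)$. Hence
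\[
H(\bm\theta)\leqslant\bar H:=2+4LN\Delta\qquad\text{whenever }F(\bm\theta)-\underline f\leqslant\Delta .
\]
As in the proof of Theorem~\ref{thm:main}, we may assume $\tau\leqslant\min\{\gamma/(LD),L/2\}$, so that $m\leqslant K/2$ and Lemma~\ref{lem:descent} applies. By Lemma~\ref{lem:past}, it suffices to find $k$ with $m\leqslant k<K$ and $\|\bm g_k\|\leqslant(2\Delta+1/\underline v+B\bar H)\tau$. Suppose there is none. For each $k$ in this range with $F(\xb^k)-\underline f\leqslant\Delta$, inequality~\eqref{eq:descent} then gives
\[
F(\xb^{k+1})<F(\xb^k)-2\Delta\eta\tau\leqslant F(\xb^k)-2\Delta/K .
\]
By~\eqref{eq:burn} and induction, this decrease occurs at all $K-m\geqslant K/2$ steps. Thus $F(\xb^K)<\underline f$, a contradiction. The proof of the corollary is unchanged.
\end{proof}

\section{Conclusions}\label{sec:end}

The $\mathcal O(\alpha^{-2}\epsilon^{-2})$ guarantee of Bo and Wang follows from identity~\eqref{eq:key} and a telescoping sum. Clipping controls the positions of the iterates whatever the trackers do, so the consensus error, the tracking error and the descent can be estimated in turn, each of them once. Only the step length $\alpha c_0$ has to be small, and the threshold $c_0=1/\sqrt K$ ensures this for every fixed stepsize once $K$ is large.

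\section*{Appendix A: Proof of Lemma~\ref{lem:smooth}}

For $t\in[0,1]$, let $\phi(t)=H(\bm\theta)+\|\nabla f_i(\bm\theta+t\bm w)-\nabla f_i(\bm\theta)\|$. Assumption~\ref{as:smooth} gives $\|\nabla^2f_i(\bm\theta+t\bm w)\|\leqslant L\phi(t)$, so $\phi(t)\leqslant H(\bm\theta)+Lr\int_0^t\phi(s)\,ds$. By Gr\"onwall's inequality, $\phi(t)\leqslant H(\bm\theta)e^{Lrt}$. Therefore
\[
\|\nabla f_i(\bm\theta+t\bm w)-\nabla f_i(\bm\theta)\|\leqslant(e^{Lrt}-1)H(\bm\theta)\leqslant t\,Lr\,e^{Lr}H(\bm\theta).
\]
Taking $t=1$ gives~\eqref{eq:lip}. Multiplying by $\|\bm w\|\leqslant r$ and integrating over $t$ gives~\eqref{eq:taylor}.

\section*{Appendix B: Proof of Lemma~\ref{lem:mix}}

Let $\bm W$ be $\bm R$ or $\bm C^\top$, and let $a$ be the root of a spanning tree of its graph. Since the diagonal is positive, all entries in column $a$ of $\bm W^N$ are at least some $q\in(0,1)$. For $\bm z\in\mathbb R^N$, each entry of $\bm W^N\bm z$ is then $qz_a$ plus $1-q$ times a convex combination of the entries of $\bm z$.

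The smallest intervals containing the entries of $\bm W^j\bm z$, $j=0,1,\dots$, are nested. By the above, their lengths shrink by a factor of $1-q$ or better every $N$ steps. Applying this to the coordinate vectors shows that $\bm W^j\to\bm1\bm\pi^\top$ geometrically for some probability vector $\bm\pi$. Passing to the limit in $\bm W^{j+1}=\bm W^j\bm W$ gives $\bm\pi^\top\bm W=\bm\pi^\top$.

Set $\bm u=N\bm\pi$ for $\bm W=\bm R$, and $\bm v=N\bm\pi$ for $\bm W=\bm C^\top$. In the second case every vertex is a root, so $\bm W^N$ has positive entries, and so does $\bm\pi^\top=\bm\pi^\top\bm W^N$.

\begin{thebibliography}{99}

\bibitem{pu} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push--pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, pp.~1--16, 2021.

\bibitem{xin} R.~Xin and U.~A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, pp.~315--320, 2018.

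\bibitem{zhang19} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie, ``Why gradient clipping accelerates training: A theoretical justification for adaptivity,'' in \emph{ICLR}, 2020. arXiv:1905.11881.

\bibitem{zhang20} B.~Zhang, J.~Jin, C.~Fang, and L.~Wang, ``Improved analysis of clipping algorithms for non-convex optimization,'' in \emph{NeurIPS}, 2020. arXiv:2010.02519.

\bibitem{li23} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, and A.~Jadbabaie, ``Convex and non-convex optimization under generalized smoothness,'' in \emph{NeurIPS}, 2023.

\bibitem{khirirat} S.~Khirirat, A.~Sadiev, A.~Riabinin, E.~Gorbunov, and P.~Richt\'arik, ``Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum,'' arXiv:2410.16871, 2024.

\bibitem{li24} J.~Li, X.~Chen, S.~Ma, and M.~Hong, ``Problem-parameter-free decentralized nonconvex stochastic optimization,'' arXiv:2402.08821, 2024.

\bibitem{luo} L.~Luo, X.~Cui, T.~Jia, and C.~Chen, ``Decentralized stochastic nonconvex optimization under the $(L_0,L_1)$-smoothness,'' in \emph{KDD}, 2026. arXiv:2509.08726.

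\bibitem{mei} L.~Mei and J.~Zhang, ``Clipped stochastic gradient tracking for locally smooth functions,'' arXiv:2605.17027, 2026.

\bibitem{bo} Y.~Bo and Y.~Wang, ``Provably convergent decentralized optimization over directed graphs under generalized smoothness,'' arXiv:2601.03566, January 2026.

\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{liang} L.~Liang, G.~Luo, and K.~Yuan, ``On the linear speedup of the push-pull method for decentralized optimization over digraphs,'' arXiv:2506.18075, 2025.

\bibitem{you} R.~You and S.~Pu, ``Stochastic push-pull for decentralized nonconvex optimization,'' preprint, 2025.

\bibitem{cutkosky} A.~Cutkosky and H.~Mehta, ``Momentum improves normalized SGD,'' in \emph{ICML}, 2020.

\end{thebibliography}

\end{document}
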